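\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Centrally Coordinated Redundancy Breaks the Quadratic Backlog Barrier on Arbitrary Contact Traces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Backpressure routing needs no model of mobility or traffic, but it builds long queues. Packet duplication has been proposed as a remedy. We prove that it gives a polynomial gain in the worst case without sacrificing throughput. Consider any sequence of arrivals and interference-free contacts among $N+1$ nodes that a clairvoyant router can serve with backlog at most $B$ per destination, using a fraction $\rho$ of each contact. Every online single-copy policy can be forced to backlog $\Omega(N^2B)$, however small $\rho$ is. We give online policies that use uncoded duplicates and a control plane reporting where the copies are. For one destination and fixed $\rho<1$, the optimal worst-case expected backlog becomes $\Theta(NB)$, provided that $B\ge N$ and the trace has at most $2^B$ events. For one destination and $\rho=1$, a deterministic policy keeps the backlog at $O(N^{3/2}B)$ forever. For any number of destinations and fixed $\rho<1$, an exponential-time policy that knows $\rho$ and $B$ has backlog $O(B(N^{3/2}\log N+N\log t))$ per destination after $t$ events.
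\end{abstract}

\section{Introduction}

Backpressure routing~\cite{TE} forwards packets from longer queues to shorter ones. It is throughput optimal, and versions of this guarantee hold even when mobility and traffic are arbitrary~\cite{ABBS,AJS,Neely}. This suits encounter-based mobile networks, whose contacts are hard to model.

The cost is that the routing gradient is built out of undelivered packets. Queues grow linearly with the distance from the destination, so a network of $N$ nodes can hold order $N^2$ packets. When routes are fixed, counters can supply the gradient and reduce this backlog~\cite{BSS}.

For encounter-based networks, Alresaini, Sathiamoorthy, Krishnamachari and Neely~\cite{BWAR} proposed backpressure with adaptive redundancy (BWAR), which sends duplicates when queues are short. Their simulations show large gains at low load. Their backlog bound improves on the usual one by terms that are left unevaluated, so it does not quantify the gain. They also ask whether the remedies for fixed routes extend to encounter-based networks, and what redundancy can add to them.

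In this paper we answer these questions in the worst case over contact traces. The benchmark is a clairvoyant router that knows the whole trace, uses a fraction $\rho$ of each contact, and keeps backlog at most $B$ for each of $K$ destinations. Without redundancy, no online policy avoids a quadratic backlog. With redundancy, the backlog can be polynomially smaller, even at high load.

The reason is that a duplicate postpones a decision. A single-copy policy must decide during a contact which of the two nodes keeps a packet. After copying, the packet can be credited to either node, and the choice can be revised once later contacts are known. Our policies exploit this by measuring pressure on \emph{sets} of nodes. They assume a control plane that reports which nodes hold each packet. They use no information about future events.

Our main contributions are as follows. All bounds are per destination.

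\begin{itemize}
\item When $K\rho\le1-\epsilon$, a randomized policy has backlog $O(NB/\epsilon)$ with high probability, plus a term that is independent of $B$ and logarithmic in time (Theorem~\ref{thm:linear}). For one destination this covers every load below capacity. The policy needs neither $B$ nor $\rho$.

\item For one destination at full load, a deterministic policy has backlog at most $16N^{3/2}B$ at all times (Theorem~\ref{thm:full}). It does not need $B$.

\item For any number of destinations and $\rho\le1-\epsilon$, a max-weight rule on sets has backlog $O(\epsilon^{-2}B(N^{3/2}\log N+N\log t))$ after $t$ events (Theorem~\ref{thm:multi}). It is given $B$ and $\epsilon$, and takes exponential time.

\item At every load, single-copy policies need backlog $\Omega(N^2B)$, and so does BWAR with duplicate buffers of size at most $B/4$ (Theorem~\ref{thm:single}). Every uncoded policy needs $\Omega(\rho NB)$ when $N$ and $B$ are large compared with $1/\rho$ (Theorem~\ref{thm:copy}). Both lower bounds allow the control plane.
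\end{itemize}

Section~\ref{sec:model} describes the model and the policies, and Section~\ref{sec:analysis} analyzes them. Section~\ref{sec:lower} constructs the worst-case traces. We discuss related work in Section~\ref{sec:related} and open problems in Section~\ref{sec:conclusion}.

\section{Backpressure on Sets of Nodes}
\label{sec:model}

We first define the model and recall traditional backpressure. We then describe three forwarding rules based on one measure of pressure.

\subsection{Traces, Load and Policies}

There are $N+1$ nodes, with $N\ge2$, and $K$ of them are destinations. Packets destined for $c$ form commodity $c$. Let $V_c$ be the set of the $N$ nodes other than $c$. The network starts empty.

A \emph{trace} is a sequence of events $t=1,2,\dots$. An event is either the arrival of one packet of some commodity $c$ at a node of $V_c$, or a \emph{contact} $(u,v)$, in which $u$ may transmit one packet to $v$. A longer or two-way encounter is a sequence of contacts. Contacts do not interfere with each other.

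Let $0<\rho\le1$ and $B\ge1$. A trace is \emph{$(\rho,B)$-feasible} if it has a fluid routing of the following kind.
\begin{itemize}
\item Each arrival adds one unit of its commodity at its node.
\item Each contact $(u,v)$ moves amounts $f^c\ge0$ from $u$ to $v$, with $\sum_cf^c\le\rho$. Fluid disappears at its destination.
\item The amounts $b^c_v$ stored at the nodes always satisfy $b_v^c\ge0$ and $\sum_vb_v^c\le B$ for each $c$.
\end{itemize}
This routing may depend on the entire trace. We call it the \emph{clairvoyant router}.

An online policy sees only the current event and the past. It transmits whole packets without coding. A packet is delivered when its destination first receives a copy. The \emph{backlog} $Q^c(t)$ is the number of undelivered packets of commodity $c$ after event $t$, each counted once. Its integral over real time is the total waiting time of the commodity. A policy is \emph{single-copy} if each undelivered packet always has exactly one holder.

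We drop the index $c$ when discussing one commodity.

\subsection{Traditional Backpressure Routing}

Suppose that there is one commodity. Let $q_u$ be the queue length at $u$, with value zero at the destination. At a contact $(u,v)$, traditional backpressure moves a packet exactly when $q_u>q_v$.

\subsection{The Pressure of a Set}

An undelivered packet is \emph{trapped} in $S\subseteq V$ if all its holders belong to $S$. Let $I(S)$ be the number of such packets, so that $Q=I(V)$. Given a quota $\sigma>0$ and a parameter $\gamma\ge0$, define the \emph{pressure} of $S$ and its maximum by
\begin{align}
G(S)&=I(S)+\gamma\binom{|S|}{2}-\sigma|S|, \label{eq:G}\\
\Delta&=\max_{S\subseteq V}G(S)\ge0.\nonumber
\end{align}
To interpret the middle term, give each packet mass one, and imagine that each pair of nodes in $V$ jointly holds a \emph{dummy} of mass $\gamma$. Then $G(S)$ is the mass trapped in $S$ minus the total quota of $S$. Dummies are never transmitted.

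An \emph{assignment} distributes all or part of the mass of each packet and dummy among its holders, giving at most $\sigma$ to each node. A \emph{maximum assignment} assigns as much mass as possible. We write $a_u(P)$ for the mass of packet $P$ that it gives to $u$.

\subsection{Forwarding Rules}

In all three rules the sender keeps its copy. Copies are removed only on delivery.

\textbf{Rule R (random assigned packet).} Each commodity has $\gamma=0$ and its own quota, initially $\sigma=1$. The quota is doubled after any event that makes $\Delta\ge\sigma$. At a contact $(u,v)$, choose one of the $K$ commodities uniformly and compute a maximum assignment for it. Send packet $P$ with probability $a_u(P)/\sigma$, and stay idle with the remaining probability.

\textbf{Rule I (intersection).} There is one commodity. Set
\[
\gamma=\beta/\sqrt N,\qquad \sigma=3\beta\sqrt N,
\]
where $\beta$ starts at $1$ and is doubled after any event that makes $\Delta>\beta$. Call $S$ \emph{loaded} if $G(S)\ge0$. At a contact $(u,v)$, stay idle if no loaded set contains $u$. Otherwise send a packet that is trapped in every loaded set containing $u$. Lemma~\ref{lem:helly} shows that $u$ holds one.

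\textbf{Rule W (maximum weight).} Given $B$ and $\epsilon\in(0,1)$, use the following parameters for every commodity at event $t$:
\begin{align*}
\theta&=2(B+1)/\epsilon,\qquad \gamma=\theta\ln N/\sqrt N,\\
\tau_t&=2\theta\bigl(7\sqrt N\ln N+2\ln(t+1)\bigr),\\
\sigma_t&=2(\gamma N+\tau_t)/\epsilon.
\end{align*}
At a contact $(u,v)$, a packet $P$ of commodity $c$ held by $u$ has score
\[
g(P)=\sum_{\substack{S\subseteq V_c:\ v\notin S\\ P\text{ trapped in }S}}e^{G^c(S)/\theta}.
\]
If $u$ holds any packets, send one of highest score.

\subsection{Control Plane and Duplicate Removal}

The ideal variants of BWAR use a control plane to announce deliveries. Our rules ask more of it, since they also need the current holders of each packet. Rules R and I take polynomial time, using maximum flow computations. Rule W sums over exponentially many sets. We impose no buffer limit, but no node ever stores more than $Q^c$ packets of commodity $c$.

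\section{Mathematical Analysis}
\label{sec:analysis}

Fix a clairvoyant router for the trace, and define
\[
Z(S)=G(S)-\sum_{v\in S}b_v.
\]
The policy cannot observe $Z$, but
\begin{equation}
Z(S)\le G(S)\le Z(S)+B. \label{eq:ZG}
\end{equation}
With the parameters held fixed, arrivals do not change $Z$. We say that a contact $(u,v)$ \emph{leaves} $S$ if $u\in S$ and $v\notin S$. This includes the case where $v$ is the destination.

\subsection{Review of the Bound for Basic Backpressure}

A quadratic bound for queue balancing is known~\cite{ABBS,AKK}. We give a proof in our notation for comparison.

\begin{proposition}
\label{prop:bp}
If $K=1$ and the trace is $(1,B)$-feasible, traditional backpressure has
\[
Q(t)\le(B+2)N(N+1)/2+B+1\quad\text{for all }t.
\]
\end{proposition}

\begin{IEEEproof}
Take $\gamma=B+2$ and $\sigma=\gamma N$. We show by induction that $Z(S)\le1$ for all $S$. This holds initially. A contact raises $Z(S)$ by at most one, so consider a set of size $n$ with $Z(S)>0$. For $x\in S$ and $y\in V\setminus S$, comparison with $S\setminus\{x\}$ and $S\cup\{y\}$ gives
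\begin{align*}
q_x-b_x&>\sigma-\gamma(n-1)-1,\\
q_y-b_y&<\sigma-\gamma n+1.
\end{align*}
Hence $q_x>0$ and $q_x>q_y$. Backpressure therefore uses every contact leaving $S$ and no contact entering it, so $Z(S)$ does not increase. Taking $S=V$ gives the bound.
\end{IEEEproof}

\subsection{Basic Properties of Pressure}

From here to the end of this section, senders keep their copies. A transmission then never increases $I(S)$. At a contact that leaves $S$, the change in $Z^c(S)$ is
\begin{equation}
f^c-\xi^c(S), \label{eq:step}
\end{equation}
where $\xi^c(S)=1$ if the policy sends a packet of commodity $c$ that was trapped in $S$, and $\xi^c(S)=0$ otherwise. At every other contact, $Z^c(S)$ does not increase.

For any two sets we also have
\begin{multline}
G(S\cap S')+G(S\cup S')\\ \ge G(S)+G(S')+\gamma\,|S\setminus S'|\,|S'\setminus S|. \label{eq:super}
\end{multline}
Indeed, each packet is counted at least as often in $I(S\cap S')+I(S\cup S')$ as in $I(S)+I(S')$. The same holds for dummies, and each dummy joining $S\setminus S'$ to $S'\setminus S$ is counted once more. The quota terms cancel.

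The next lemma says that one assignment works for all sets of nearly maximum pressure at once.

\begin{lemma}
\label{lem:assign}
In a maximum assignment, for every $S$ and every $u\in S$,
\[
\sum_{P\text{ trapped in }S}a_u(P)\ge\sigma-\gamma N-(\Delta-G(S)).
\]
\end{lemma}

\begin{IEEEproof}
Form a flow network. Join a source to each packet and dummy, with capacity equal to its mass. Join these to their holders with infinite capacity, and join each node to a sink with capacity $\sigma$. The cheapest cut with node set $S$ on the source side has capacity equal to the total mass minus $G(S)$. By the max-flow min-cut theorem, a maximum assignment leaves mass $\Delta$ unassigned.

The mass trapped in $S$ is $G(S)+\sigma|S|$. At most $\Delta$ of it is unassigned, and at most $\sigma(|S|-1)$ goes to nodes other than $u$. So $u$ receives at least $\sigma+G(S)-\Delta$ of it. Dummies account for at most $\gamma N$.
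\end{IEEEproof}

\subsection{Analysis of Rule R}

\begin{theorem}
\label{thm:linear}
Let $\epsilon,\eta\in(0,1)$, and let the trace be $(\rho,B)$-feasible with $K\rho\le1-\epsilon$. Put
\[
y_t=\epsilon^{-1}\ln\bigl(2^{N+1}Kt^3/\eta\bigr).
\]
With probability at least $1-\eta$, Rule R satisfies
\[
Q^c(t)\le\frac{4(N+1)(B+y_t+1)}{\epsilon}\quad\text{for all $c$ and $t$.}
\]
\end{theorem}

\begin{IEEEproof}
Call a contact \emph{critical} for $(c,S)$ if it leaves $S$ and, just before it, commodity $c$ has $G(S)\ge0$ and $\Delta\le\epsilon\sigma/2$. By Lemma~\ref{lem:assign}, a critical contact has $\xi^c(S)=1$ with conditional probability $p\ge(1-\epsilon/2)/K$. Given the past,
\begin{align*}
\mathbb{E}\,e^{\epsilon(\rho-\xi^c(S))}
&=e^{\epsilon\rho}\bigl(1-p(1-e^{-\epsilon})\bigr)\\
&\le\exp\bigl(\epsilon\rho-p\epsilon(1-\epsilon/2)\bigr)\le1,
\end{align*}
because $(1-\epsilon/2)^2\ge K\rho$.

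Let $Y^c_S[s,t]$ be the sum of $\rho-\xi^c(S)$ over the critical contacts among events $s,\dots,t$. Iterating the last bound and applying Markov's inequality gives $\Pr\{Y^c_S[s,t]>y_t\}\le e^{-\epsilon y_t}$. The sum of these probabilities over $c$, $S$ and $1\le s\le t$ is at most $\sum_t\eta/(2t^2)<\eta$. We may therefore assume that
\begin{equation}
Y^c_S[s,t]\le y_t\quad\text{for all }c,S,s,t. \label{eq:good}
\end{equation}

Fix a commodity, and call a period of constant quota a \emph{phase}. The integer $\Delta$ rises by at most one per event, so a phase ends with $\Delta=\sigma$. Doubling the quota subtracts $\sigma|S|$ from $G(S)$. Thus every phase starts with $G\le0$, and hence $Z\le0$.

Fix $t$ and consider a phase with
\begin{equation}
\epsilon\sigma/2\ge B+y_t+1. \label{eq:large}
\end{equation}
We claim that $Z\le y_t+1$ throughout this phase up to event $t$. Suppose that the first violation is by $S$ at event $t_1\le t$. Before that event, \eqref{eq:ZG} gives $\Delta\le\epsilon\sigma/2$.

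Let $s<t_1$ be the last time in the phase, possibly its start, at which $Z(S)\le0$. After event $s+1$ we have $Z(S)\le1$. Before each of the events $s+2,\dots,t_1$ we have $G(S)\ge Z(S)>0$, so each of them that leaves $S$ is critical. By \eqref{eq:step} and \eqref{eq:good}, after event $t_1$,
\[
Z(S)\le1+Y_S[s+2,t_1]\le1+y_t.
\]
This contradiction proves the claim.

It follows that $\Delta\le\epsilon\sigma/2<\sigma$, so a phase satisfying \eqref{eq:large} cannot end by event $t$. The quota after event $t$ is therefore at most $4(B+y_t+1)/\epsilon$. Finally, $Q\le\sigma N+\Delta\le\sigma(N+1)$.
\end{IEEEproof}

\textbf{Remark:} The bound is $O(NB/\epsilon)$ whenever $B\ge y_t$. Every node has the same quota, so no growing sequence of queues is needed to point toward the destination.

\subsection{Analysis of Rule I}

At full load there is no spare capacity to make up for a wrong choice. One packet must relieve every set that may be at risk. The dummies make this possible.

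\begin{lemma}
\label{lem:helly}
Under Rule I, suppose that $\Delta\le\beta$ and that some loaded set contains $u$. Then $u$ holds a packet trapped in the intersection $U$ of all loaded sets containing $u$.
\end{lemma}

\begin{IEEEproof}
Choose a minimal nonempty family $S_1,\dots,S_m$ of these sets with intersection $U$. If $m\ge2$, minimality gives distinct nodes $x_1,\dots,x_m$ such that $x_i$ lies in every member of the family except $S_i$.

Let $U_j=S_1\cap\dots\cap S_j$. For $j<m$, the set $U_j\setminus S_{j+1}$ contains $x_{j+1}$, and $S_{j+1}\setminus U_j$ contains $x_1,\dots,x_j$. Also $G(S_{j+1})\ge0$ and $G(U_j\cup S_{j+1})\le\beta$. So \eqref{eq:super} gives
\[
G(U_{j+1})\ge G(U_j)-\beta+\gamma j.
\]
Summing from $G(U_1)\ge0$, we obtain for every $m\ge1$
\[
G(U)\ge\frac{\gamma(m-1)^2}{2}-\beta(m-1)\ge-\frac{\beta^2}{2\gamma}=-\frac{\beta\sqrt N}{2}.
\]
The number of packets held by $u$ and trapped in $U$ is $I(U)-I(U\setminus\{u\})$. By \eqref{eq:G} it equals
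\begin{multline*}
G(U)-G(U\setminus\{u\})-\gamma(|U|-1)+\sigma\\
\ge-\tfrac12\beta\sqrt N-\beta-\beta\sqrt N+3\beta\sqrt N>0.
\end{multline*}
\end{IEEEproof}

\begin{theorem}
\label{thm:full}
If $K=1$ and the trace is $(1,B)$-feasible, Rule I satisfies $Q(t)\le16N^{3/2}B$ for all $t$.
\end{theorem}

\begin{IEEEproof}
Now a phase is a period of constant $\beta$. It ends with $\Delta\le\beta+1$. Doubling $\beta$ lowers the pressure of a set of size $n\ge1$ by
\[
\sigma n-\gamma\binom n2\ge\tfrac52\beta\sqrt N\ge\beta+1.
\]
So every phase starts with $Z\le G\le0$. In particular, $\Delta\le\beta$ before every event, and Lemma~\ref{lem:helly} applies.

We claim that $Z\le1$ throughout a phase. Consider a contact leaving $S$. If $Z(S)\le0$ before it, then $Z(S)\le1$ afterwards. If $Z(S)>0$, then $S$ is loaded, so $\xi(S)=1$ and \eqref{eq:step} is nonpositive. This proves the claim.

By \eqref{eq:ZG}, $\Delta\le B+1$. A phase with $\beta\ge B+1$ therefore never ends, and $\beta\le2(B+1)\le4B$ always. Hence $Q\le\sigma N+\beta\le4\beta N^{3/2}\le16N^{3/2}B$.
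\end{IEEEproof}

\subsection{Analysis of Rule W}

With many commodities at high load, the policy must also decide which commodity to serve. Rule W does so by exponential weights. Lemma~\ref{lem:assign} helps only for sets of nearly maximum pressure, so we must show that the many other sets carry little weight.

\begin{lemma}
\label{lem:count}
With the parameters of Rule W, each commodity satisfies
\[
\sum_{S:\,G(S)<\Delta-\tau_t}e^{G(S)/\theta}\le\frac{e^{\Delta/\theta}}{(t+1)^2}.
\]
\end{lemma}

\begin{IEEEproof}
For each $n$, let $C_n$ maximize $G$ among sets of size $n$. Suppose that $|S|=n$ and $r=|S\setminus C_n|=|C_n\setminus S|$. By \eqref{eq:super},
\[
2G(S)\le G(S)+G(C_n)\le2\Delta-\gamma r^2.
\]
There are at most $N^{2r}$ sets with given $n$ and $r$. Therefore
\begin{align*}
\sum_Se^{(G(S)-\Delta)/(2\theta)}
&\le(N+1)^2\max_{r\ge0}e^{2r\ln N-\gamma r^2/(4\theta)}\\
&\le(N+1)^2e^{4\sqrt N\ln N}\le e^{7\sqrt N\ln N}.
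\end{align*}
If $G(S)<\Delta-\tau_t$, then
\[
e^{G(S)/\theta}\le e^{\Delta/\theta}\,e^{-\tau_t/(2\theta)}\,e^{(G(S)-\Delta)/(2\theta)}.
\]
Sum over these sets and substitute the value of $\tau_t$.
\end{IEEEproof}

\begin{theorem}
\label{thm:multi}
For any number of destinations and any $(1-\epsilon,B)$-feasible trace, Rule W satisfies, for all $c$ and $t$,
\begin{align*}
Q^c(t)&\le\sigma_tN+B+\theta\ln(eK2^N)\\
&=O\bigl(\epsilon^{-2}B(N^{3/2}\log N+N\log t)\bigr).
\end{align*}
\end{theorem}

\begin{IEEEproof}
Define the Lyapunov function
\[
\Psi=\sum_c\sum_{S\subseteq V_c}e^{Z^c(S)/\theta}.
\]
Initially $G\le0$, so $\Psi\le K2^N$. Arrivals leave $\Psi$ unchanged, and raising the quota cannot increase it.

Suppose that event $t$ is a contact $(u,v)$, and evaluate all quantities just before the transmission. Let
\[
L^c=\sum_{S\subseteq V_c:\ u\in S,\ v\notin S}e^{G^c(S)/\theta},\qquad L=\max_cL^c.
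\]
Let $g$ be the score of the packet sent, or zero if none is sent.

Take a commodity attaining $L$, and let $R$ be the sum in Lemma~\ref{lem:count} for it. We claim that
\begin{equation}
g\ge(1-\epsilon/2)(L-R). \label{eq:score}
\end{equation}
This is clear if $L=0$. Otherwise take a maximum assignment for this commodity. Since $\sum_Pa_u(P)\le\sigma_t$, we have $g\ge\sum_Pg(P)a_u(P)/\sigma_t$. Expand the scores on the right. By Lemma~\ref{lem:assign}, each set counted in $L$ with $G(S)\ge\Delta-\tau_t$ has coefficient at least
\[
1-(\gamma N+\tau_t)/\sigma_t=1-\epsilon/2.
\]
This proves \eqref{eq:score}.

Put $\kappa=e^{1/\theta}-1$, and apply the online transmission first. It lowers $Z$ by one on each set counted in $g$. By \eqref{eq:ZG}, it lowers $\Psi$ by at least
\[
(1-e^{-1/\theta})e^{-B/\theta}g=\kappa e^{-\epsilon/2}g\ge\kappa(1-\epsilon/2)g.
\]
Next apply the clairvoyant move. Since $e^{f/\theta}-1\le\kappa f$ for $0\le f\le1$, it raises $\Psi$ by at most
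\[
\kappa\sum_cf^cL^c\le\kappa(1-\epsilon)L.
\]
By \eqref{eq:score} and $(1-\epsilon/2)^2\ge1-\epsilon$, the net increase is at most $\kappa R$.

From \eqref{eq:ZG} we have $e^{\Delta/\theta}\le e^{B/\theta}\Psi$. Also $\kappa e^{B/\theta}\le e^{\epsilon/2}-1<1$. Lemma~\ref{lem:count} now gives $\kappa R\le\Psi/(t+1)^2$. Hence, at all times,
\[
\Psi\le K2^N\prod_{t\ge1}\bigl(1+(t+1)^{-2}\bigr)\le eK2^N.
\]
The term for $S=V_c$ gives $Z^c(V_c)\le\theta\ln(eK2^N)$. The result follows from \eqref{eq:G} and \eqref{eq:ZG}.
\end{IEEEproof}

\textbf{Remark:} Since $Q^c(t)/t\to0$, Rule W loses no throughput. For fixed $\epsilon$, its backlog stays at $O(BN^{3/2}\log N)$ for the first $N^{\sqrt N}$ events.

\section{Worst-Case Traces}
\label{sec:lower}

Both constructions use one destination $d$ and an integer $B$. They apply to randomized policies with a control plane. The next event depends only on \emph{expected} values under the policy, so each trace can be fixed before the policy is run.

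\subsection{Policies with Few Duplicates}

Say that a policy has \emph{duplicate buffers of size $D$} if each undelivered packet has one original, originals move only over contacts, and each node stores at most $D$ other copies. Single-copy policies have $D=0$. The BWAR variants of~\cite{BWAR} have $D=D_{max}$.

\begin{theorem}
\label{thm:single}
For every $\rho\in(0,1]$ and every online policy with duplicate buffers of size $D$, there is a $(\rho,B)$-feasible trace of $O(N^3B/\rho)$ events after which
\[
\mathbb{E}Q\ge(B-2D)N(N-1)/3.
\]
\end{theorem}

\begin{IEEEproof}
A \emph{batch} is a run of $\lceil B/\rho\rceil$ identical contacts. Place the nodes of $V$ in positions $1,\dots,N$, and repeat the following sweep $N^2$ times.
\begin{enumerate}
\item Let $B$ packets arrive at the node in position $N$, and call this node the carrier.
\item For $i=N,\dots,2$, offer a batch from the carrier to the node in position $i-1$. Of these two nodes, the one that now has fewer undelivered originals in expectation becomes the carrier and takes position $i-1$. The other takes position $i$. Break ties arbitrarily.
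\item Offer a batch from the carrier to $d$.
\end{enumerate}
The clairvoyant router keeps its $B$ units at the carrier and delivers them in the last batch. So the trace is feasible.

Let $W_i^r$ be the expected number of undelivered originals in positions $i,\dots,N$ after sweep $r$, with $W_i^0=W_{N+1}^r=0$. Let $\widehat W_i^r$ be the same quantity just before the last batch of that sweep. In expectation, the two nodes meeting at step $i$ hold $W_{i-1}^{r-1}+B-\widehat W_{i+1}^r$ originals together, and position $i$ receives at least half of this. Thus
\[
2\widehat W_i^r\ge\widehat W_{i+1}^r+W_{i-1}^{r-1}+B\qquad(2\le i\le N).
\]
The last batch delivers at most $D$ packets whose originals are not at the carrier. So $\widehat W_i^r-D\le W_i^r\le\widehat W_i^r$ for $i\ge2$, and
\[
2W_i^r\ge W_{i+1}^r+W_{i-1}^{r-1}+B-2D.
\]

Let $M=\max_rW_1^r$, and let $h_i\ge0$ be the average of $W_i^r-W_{i+1}^r$ over $r=1,\dots,N^2$. Averaging the last inequality gives
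\[
h_i\ge h_{i-1}+B-2D-M/N^2.
\]
Therefore
\[
M\ge\sum_ih_i\ge\binom N2(B-2D)-\frac M2.
\]
Stop the trace after a sweep that attains $M$.
\end{IEEEproof}

\subsection{Policies with Unlimited Duplicates}

\begin{theorem}
\label{thm:copy}
Let $\rho\in(0,1]$, $m=\lceil4/\rho\rceil$, $N\ge2m$ and $B\ge m$. For every uncoded online policy there is a $(\rho,B)$-feasible trace of $O(NB/\rho)$ events after which $\mathbb{E}Q\ge\rho NB/80$.
\end{theorem}

\begin{IEEEproof}
Let $k=\lfloor B/m\rfloor$. A batch now has $\lceil k/\rho\rceil\le mk/2$ contacts. In each round, choose $m+1$ nodes $u_1,\dots,u_m,v$ of $V$ that have not been retired. Let $k$ packets arrive at each $u_i$. Offer a batch from each $u_i$ to $v$, and then one batch from $v$ to $d$.

For some $j$, at most $k/2$ of the new packets of $u_j$ have been delivered in expectation. Offer a batch from $u_i$ to $d$ for each $i\ne j$. Then retire $u_j$ and $v$, which take part in no further events.

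The clairvoyant router sends the packets of $u_j$ through $v$ and all others directly, so it ends the round empty. The online policy permanently strands at least $k/2$ packets in expectation, since only $u_j$ and $v$ can hold them. At least $(N-m)/2\ge N/4$ rounds are possible. Since $k\ge B/(2m)$ and $m\le5/\rho$, the final expected backlog is at least $Nk/8\ge\rho NB/80$.
\end{IEEEproof}

\begin{corollary}
Fix $\rho\in(0,1)$, and let $K=1$, $N$ be large and $B\ge N$. Over $(\rho,B)$-feasible traces with at most $2^B$ events, the optimal worst-case expected peak backlog is $\Theta(N^2B)$ for single-copy policies and $\Theta(NB)$ for uncoded policies with duplicates.
\end{corollary}

\begin{IEEEproof}
The lower bounds are Theorems~\ref{thm:single} and~\ref{thm:copy}, whose traces are short enough. The upper bounds are Proposition~\ref{prop:bp} and Theorem~\ref{thm:linear} with $\epsilon=1-\rho$ and $\eta=2^{-B}$. Here $y_t=O(B)$, and the exceptional event adds at most one to the expectation.
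\end{IEEEproof}

\section{Related Work}
\label{sec:related}

Backpressure is due to Tassiulas and Ephremides~\cite{TE}. Queue balancing under adversarial links or traffic was developed by Awerbuch and Leighton~\cite{AL} and Aiello \emph{et al.}~\cite{AKOR}. Andrews, Jung and Stolyar~\cite{AJS} and Neely~\cite{Neely} give guarantees for max-weight policies in arbitrarily changing networks. These algorithms keep one copy of each packet.

The closest earlier results are those of Awerbuch \emph{et al.}~\cite{ABBS} and Anshelevich, Kempe and Kleinberg~\cite{AKK}, who prove stability for one commodity at full load. Our benchmark follows~\cite{ABBS}. Bounding the contents of a set by a concave function of its size also comes from this line of work. Bunn and Ostrovsky~\cite{BO} prove a linear lower bound on the throughput ratio of distributed protocols with bounded buffers. The adversary of Theorem~\ref{thm:single}, which follows the shorter queue, is in the same spirit. Our main contribution is on the side of the upper bounds. To our knowledge, no earlier uncoded online policy has a subquadratic backlog ratio on arbitrary traces.

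On fixed routes, backlog can be reduced without duplicates. Bui, Srikant and Stolyar~\cite{BSS} use shadow queues, and Miller and Patt-Shamir~\cite{MP} use central control on trees. Theorem~\ref{thm:single} shows that neither device is enough on arbitrary traces.

Replication is well studied for intermittently connected networks, for example in Spray and Wait~\cite{SW} and in the capacity and delay tradeoff of Neely and Modiano~\cite{NM}. Jain, Fall and Patra~\cite{JFP} compare routers with different amounts of knowledge. Balasubramanian, Levine and Venkataramani~\cite{RAPID} prove lower bounds for online delivery and evaluate an instantaneous control channel. BWAR~\cite{BWAR} combines replication with throughput optimality, and is the starting point of this paper.

Coding is another form of redundancy. Amir, Bunn and Ostrovsky~\cite{ABO} use erasure codes at a single sender to tolerate stranded packets. Random linear network coding attains the min-cut of a contact trace~\cite{HKM}, although received combinations need not yet be decodable. Our lower bounds do not cover coding.

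Two of our tools have earlier sources. Massouli\'e \emph{et al.}~\cite{MTGR} count packets confined to a set in their analysis of random broadcast on static networks. Exponential potentials are standard in online routing~\cite{AAFPW}.

\section{Conclusion and Future Work}
\label{sec:conclusion}

We have shown that duplicates, directed by a control plane, remove the quadratic backlog that every online single-copy policy suffers on some contact trace. For one destination at any fixed load below capacity, the gain is exactly of order $N$ when $B\ge N$ and traces have at most $2^B$ events. Polynomial gains remain at full load for one destination, and over long finite horizons at any fixed load below capacity for many destinations.

Several questions remain. First, we do not know whether the exponent $3/2$ in Theorems~\ref{thm:full} and~\ref{thm:multi} is necessary, since our lower bound is linear. Second, it would be useful to remove the logarithmic dependence on time from Theorems~\ref{thm:linear} and~\ref{thm:multi}, and to implement Rule W efficiently. Third, it is open whether a subquadratic backlog is possible when control information travels only over the contacts themselves.

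\end{document}
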